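\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{The Least Mass Ratio of a Spring-Mass System\\ with Equally Spaced Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test matrix of Gladwell, Jones and Willms describes a fixed-free chain of $n$ masses with eigenvalues $1,3,\dots,2n-1$, in which the heaviest mass is roughly $4^n$ times the lightest. We ask how small this ratio can be for the same eigenvalues when a spring may span up to $p$ places. We prove that the logarithm of the least ratio is $n\,h(1/p)+O(\log n)$, where $h(t)=(1+t)\log(1+t)+(1-t)\log(1-t)$, whether or not the interlaced spectrum $2,4,\dots,2n-2$ is also prescribed. This follows from a two-sided estimate for arbitrary positive, strictly interlaced data. When only the spectrum $1,3,\dots,2n-1$ is prescribed, we show that $p\sim\sqrt{8n}/\pi$ is the sharp threshold for the masses to be asymptotically equal.
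\end{abstract}

\section{Introduction}

Consider $n$ masses in a line, each joined to the next by a spring, with the first also joined to a wall. Let $\lambda=(\lambda_i)_1^n$ be the eigenvalues (squared natural frequencies) of this \emph{chain}, and let $\mu=(\mu_i)_1^{n-1}$ be the eigenvalues when the last mass is held fixed. Then
\begin{equation}\label{data}
0<\lambda_1<\mu_1<\lambda_2<\cdots<\mu_{n-1}<\lambda_n ,
\end{equation}
and any such data come from exactly one chain, up to a common scaling of masses and springs \cite{GK,ipv}. Gladwell, Jones and Willms \cite{GJW} used their test matrix to find the chain belonging to
\begin{equation}\label{test}
\lambda=(1,3,\dots,2n-1),\qquad \mu=(2,4,\dots,2n-2).
\end{equation}
Its masses satisfy
\begin{equation}\label{gjw}
\frac{\hat m_{n-i}}{\hat m_n}=\frac{2\,(n+i-1)!\,(n-i-1)!}{((n-1)!)^2},\qquad i=1,\dots,n-1.
\end{equation}
Thus $\hat m_1/\hat m_n=2\binom{2n-2}{n-1}$, and they close their paper by rejecting the model as unrealistic for large $n$. Is the disparity caused by the eigenvalues, or by the way the masses are connected? How far must the springs reach before it disappears?

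Give the wall the index $0$. A \emph{system of range $p$} consists of masses $m_1,\dots,m_n>0$ and stiffnesses $k_{ij}\ge0$, $0\le i<j\le n$, with $k_{ij}=0$ when $j-i>p$. Put
\[
M=\operatorname{diag}(m_i),\qquad \vec x^TC\vec x=\sum_{i<j}k_{ij}(x_i-x_j)^2\quad(x_0=0),\qquad B=M^{-1/2}CM^{-1/2}.
\]
The two spectra of the system are those of the symmetric band matrix $B$ and of its leading principal submatrix $B^o$ of order $n-1$. Its \emph{mass ratio} is $\max m_i/\min m_i$. Let $R_p(\lambda)$ be the infimum of the mass ratio over systems of range $p$ with first spectrum $\lambda$. Let $R_p(\lambda,\mu)$ be the infimum when both spectra are prescribed.

The closest earlier work concerns the two extremes of the range. For $p=1$, the least \emph{total} mass of a suitably normalized system with a given spectrum was found by Gantmacher and Krein \cite{GK} and by Gladwell \cite{minmass}. If every pair of masses may be joined, an unanchored system of equal masses can have any nonnegative spectrum containing zero \cite{soules,FWD,FGL}. The complete graph is the only connected graph with this property, and the spectra of equal-mass chains have not been characterized \cite{FGL}. For intermediate $p$ there is an inverse spectral theory of band matrices (see \cite{KPS}), but it does not control the sizes of the masses. We know of no earlier determination of the least mass ratio as a function of the range.

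In Section 2 we estimate $R_p$ for all data \eqref{data}, to within a fixed power of the ratio of $\lambda_n$ to the smallest gap. The answer is read off from the last $\lceil n/p\rceil$ masses of the chain. In Section 3 we discuss the sources of the method, and deduce for the data \eqref{test} that
\[
\log R_p=n\,h(1/p)+O(\log n),\qquad h(t)=(1+t)\log(1+t)+(1-t)\log(1-t).
\]
In Section 4 we prescribe only the first spectrum in \eqref{test}, and show that nearly equal masses become possible as $p$ passes $\sqrt{8n}/\pi$.

\section{Main Result}

Write $\vec 1$ for a vector of ones and $\vec u=M^{1/2}\vec 1$. A symmetric matrix $B$ and a positive vector $\vec u$ come from a system of range $p$ exactly when
\begin{equation}\label{pair}
B_{ij}\le0\ \ (i\ne j),\qquad B_{ij}=0\ \ (|i-j|>p),\qquad B\vec u\ge0,\qquad (B\vec u)_i=0\ \ (i>p).
\end{equation}
Indeed $m_i=u_i^2$, $k_{ij}=-u_iB_{ij}u_j$ and $k_{0i}=u_i(B\vec u)_i$. We identify the system with the pair $(B,\vec u)$.

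A \emph{Jacobi matrix} is a symmetric tridiagonal matrix with negative entries next to the diagonal. Given distinct real numbers and positive weights of sum one, there is a unique Jacobi matrix with these eigenvalues whose unit eigenvectors have the weights as their squared first (or last) components. It depends smoothly on the numbers and weights \cite{dBG}. We also use the fact that a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse.

Given data \eqref{data}, let $\gamma$ be the smallest difference of consecutive terms in \eqref{data}, the term $0$ included. Put $K=\lambda_n/\gamma$, so that $K\ge n$. Let $\hat m_1,\dots,\hat m_n$ be the masses of the chain with these data.

\begin{thm}\label{main}
Let $1\le p\le n-1$, and put $d=\lceil n/p\rceil-1$ and $Q=\sum_{i=0}^{d}\hat m_{n-i}/\hat m_n$. Then
\[
K^{-3}\,Q\ \le\ R_p(\lambda)\ \le\ R_p(\lambda,\mu)\ \le\ 2^{10}K^{13}\,Q .
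\]
\end{thm}

\begin{proof}
Scale the springs so that $\gamma=1$. All the data then lie in $[1,K]$. Let $\hat B$ be the matrix of the chain, with off-diagonal entries $-b_i$, and let $\hat B_i$ be its trailing principal submatrix of order $i$. Put $P_0=1$ and
\[
P_i(t)=\frac{\det(\hat B_i-tI)}{b_{n-1}\cdots b_{n-i}},\qquad i=1,\dots,n-1.
\]
Rows $2,\dots,n$ of $\hat B\vec x=t\vec x$ say that $x_{n-i}=P_i(t)x_n$. Hence $P_i(0)^2=\hat m_{n-i}/\hat m_n$. Also the $P_i$ are orthonormal on the points $\lambda_j$, with weights the squared last components of the eigenvectors:
\[
\omega_j=\prod_{i<j}\frac{\lambda_j-\mu_i}{\lambda_j-\lambda_i}\ \prod_{i>j}\frac{\mu_{i-1}-\lambda_j}{\lambda_i-\lambda_j}.
\]
By interlacing, the two products, when not empty, are at least $(\lambda_j-\mu_{j-1})/(\lambda_j-\lambda_1)$ and $(\mu_j-\lambda_j)/(\lambda_n-\lambda_j)$. So $\omega_j\ge K^{-2}$.

\medskip\noindent\emph{The lower bound.}
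Let $r(t)=Q^{-1}\sum_{i=0}^dP_i(0)P_i(t)$. Then $r(0)=1$ and $\sum_j\omega_jr(\lambda_j)^2=1/Q$, so $r(\lambda_j)^2\le K^2/Q$ for every $j$. Write $r(t)=1-t\,s(t)$ with $\deg s\le d-1$.

Let $(B,\vec u)$ be any system of range $p$ with first spectrum $\lambda$. By \eqref{pair}, $s(B)B\vec u$ vanishes beyond position $dp<n$. Therefore $u_n=(r(B)\vec u)_n$, and
\[
m_n\le\|r(B)\|^2\|\vec u\|^2\le nK^2Q^{-1}\max_i m_i .
\]
This proves the first inequality. The second is immediate, and we prove the third by a construction.

\medskip\noindent\emph{Choice of $d$ eigenvalues.}
Define $P_i^o$ and $\omega_j^o$ in the same way for $\hat B^o$. The quotient $P_i^o(0)/P_{i+1}(0)$ is $b_{n-1}$ times the last diagonal entry of $\hat B_{i+1}^{-1}$, so it lies in $(0,K]$. The numbers $y_j=\omega_j^o\sum_{i<d}P_i^o(0)P_i^o(\mu_j)$ satisfy
\begin{equation}\label{quad}
\sum_jy_jf(\mu_j)=f(0)\qquad\text{for all polynomials $f$ of degree less than $d$}.
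\end{equation}
By Cauchy--Schwarz, $\sum|y_j|\le(\sum_{i<d}P_i^o(0)^2)^{1/2}\le K\sqrt Q$.

Minimizing $\sum|y_j|$ subject to the $d$ equations \eqref{quad} is a linear program, so it has a solution supported in a set $S$ of $d$ indices. That solution consists of the Lagrange interpolation coefficients. Thus
\begin{equation}\label{leb}
\Lambda(\mu):=\sum_{j\in S}\ \prod_{i\in S,\ i\ne j}\frac{\mu_i}{|\mu_i-\mu_j|}\le K\sqrt Q .
\end{equation}

\medskip\noindent\emph{A matrix with the two spectra.}
Divide the positions $1,\dots,n-1$ into the $p$ paths
\[
n-s,\ n-s-p,\ n-s-2p,\ \dots\qquad(s=1,\dots,p).
\]
The path with $s=p$ has $d$ positions and ends at $v=n-dp\le p$. Assign $S$ to this path. Distribute the remaining indices of $\mu$ among the other paths according to their lengths.

Let $\eta=1/(4n)$, and let $\mathcal Z$ be the cube of data $z=(\lambda',\mu')$ within $\eta$ of $z_0=(\lambda,\mu)$ in every coordinate. All these data are strictly interlaced, and
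\begin{equation}\label{leb2}
\Lambda(\mu')\le\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^n\Lambda(\mu)\le2K\sqrt Q .
\end{equation}
Expand
\[
\frac{\prod_i(t-\lambda_i')}{\prod_j(t-\mu_j')}=t-a-\sum_j\frac{c_j^2}{t-\mu_j'} .
\]
Interlacing gives $c_j^2\ge(\mu_j'-\lambda_j')(\lambda_{j+1}'-\mu_j')$, so we may take $c_j\ge1/2$.

For a path with index set $T$, let $c_T=(\sum_{j\in T}c_j^2)^{1/2}$. Place on this path the Jacobi matrix with eigenvalues $\mu_j'$, $j\in T$, and weights $c_j^2/c_T^2$ at its end $n-s$. Put $-c_T$ in positions $(n,n-s)$ and $(n-s,n)$, and put $a$ in position $(n,n)$. Taking a Schur complement shows that the resulting matrix $B_0(z)$ has the two spectra $z$. It depends continuously on $z$.

To keep the masses on the other paths from being too small, we tie them weakly to the path $s=p$. Join each position not congruent to $n$ modulo $p$ to the next larger position that is, and let $N$ be the adjacency matrix of this graph. The graph is a disjoint union of stars, so $\|N\|\le\sqrt n$. Put
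\[
B(z)=B_0(z)-\tau N,\qquad \tau=\eta/\sqrt n .
\]
By Weyl's inequality, the two spectra $\Sigma(z)$ of $B(z)$ are within $\eta$ of $z$ in every coordinate. So $z\mapsto z_0+z-\Sigma(z)$ maps $\mathcal Z$ continuously into itself, and Brouwer's theorem gives a fixed point $z$. The matrix $B=B(z)$ has exactly the spectra $\lambda$ and $\mu$.

\medskip\noindent\emph{The masses.}
Let $\vec u=B^{-1}\vec e_v$. Then $\vec u\ge0$, $\|\vec u\|\le1$, and \eqref{pair} holds. It remains to bound $\vec u$ from below.

Let $J$ be the Jacobi matrix on the path $s=p$, with rows numbered $1,\dots,d$ starting from position $n-p$. It is a principal submatrix of $B$, so its eigenvalues lie in $[1,K]$. Let $\phi_j$ be its unit eigenvectors and let $G=J^{-1}$. The $(1,d)$ entry of $(J-tI)^{-1}$ is a constant divided by $\prod_{i\in S}(\mu_i'-t)$. Comparing residues gives
\[
\phi_j(1)\phi_j(d)=G_{1d}\,\mu_j'\prod_{i\in S,\ i\ne j}\frac{\mu_i'}{\mu_i'-\mu_j'} .
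\]
Since $c_S=|B_{n,n-p}|\le K$, we have $|\phi_j(1)|=c_j/c_S\ge1/(2K)$. Hence
\[
1\le\sum_{j\in S}|\phi_j(d)|\le2K^2G_{1d}\,\Lambda(\mu'),
\]
and \eqref{leb2} gives $G_{1d}\ge1/(4K^3\sqrt Q)$.

The inverse of a Jacobi matrix satisfies $G_{1i}G_{id}=G_{1d}G_{ii}$. As $G_{ii}\ge1/K$ and $G_{1i}\le1$, it follows that $G_{id}\ge G_{1d}/K$. The restriction $\vec u'$ of $\vec u$ to the path satisfies $J\vec u'\ge\vec e_d$, so each of its entries is at least $G_{1d}/K$.

Finally, $B\vec u\ge0$ gives $Ku_i\ge B_{ii}u_i\ge|B_{ij}|u_j$ for all $i\ne j$. We obtain first $u_n\ge G_{1d}/(2K)$, and then, using the entries of $\tau N$,
\[
u_i\ge\frac{\tau G_{1d}}{2K^2}\ge\frac1{32\,n^{3/2}K^5\sqrt Q}\qquad\text{for every } i.
\]
Since $u_i\le1$ and $n\le K$, the mass ratio is at most $2^{10}K^{13}Q$.
\end{proof}

\section{Discussion}

Several ingredients of the proof are classical. The lower bound uses the polynomial method of Demko, Moss and Smith \cite{DMS} for inverses of band matrices; see \cite{FSS} for bounds that use more of the spectrum. The passage to $d$ points in \eqref{leb} is the device behind Greenbaum's worst-case analysis of conjugate gradients \cite{green}. The matrix $B_0(z)$ is a case of Leal Duarte's construction for trees \cite{duarte}. What Theorem \ref{main} adds is that the polynomial obstruction is the only one, up to a power of $K$. This remains so although the springs must be nonnegative, every mass must be controlled, and a second spectrum is imposed.

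The explicit masses \eqref{gjw} now settle the problem for every range at once.

\begin{cor}\label{rate}
For the data \eqref{test}, uniformly in $1\le p\le n-1$, both $\log R_p(\lambda)$ and $\log R_p(\lambda,\mu)$ equal
\[
n\,h(1/p)+O(\log n).
\]
\end{cor}

\begin{proof}
Here $K=2n-1$. The terms \eqref{gjw} increase with $i$, so $Q$ is within a factor $n$ of the term with $i=d=n/p+O(1)$. By Stirling's formula, the logarithm of that term is $n\,h(1/p)+O(\log n)$.
\end{proof}

For $p=1,2,3$ the growth factors $e^{h(1/p)}$ are
\[
4,\qquad \sqrt{27}/4\approx1.299,\qquad 2^{10/3}/9\approx1.120 .
\]
In particular, the chain of \cite{GJW} is optimal up to a power of $n$ among all chains with its first spectrum. No other choice of $\mu$ would have made it realistic. Since $t^2\le h(t)\le t^2\log4$, the mass ratio can be bounded by a power of $n$ exactly when $n/p^2=O(\log n)$.

The function $h$ was found by Beckermann and Kuijlaars \cite{BK} in the superlinear convergence rate of conjugate gradients for equally spaced eigenvalues. It appears here because the polynomial $r$ in our proof solves the same kind of extremal problem.

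\section{A Spring-Mass Model with Nearly Equal Masses}

Corollary \ref{rate} cannot distinguish a mass ratio near $1$ from a power of $n$. We now locate the range at which nearly equal masses become possible. Throughout this section
\[
\lambda=(1,3,\dots,2n-1),\qquad p_0=\sqrt{8n}/\pi,
\]
and the second spectrum is not prescribed.

\begin{thm}\label{threshold}
\textup{(a)} For $1\le p\le n$,
\[
R_p(\lambda)\ge\frac1{2n-1}\cot^2\frac{\pi}{4\lfloor n/p\rfloor}.
\]
In particular $R_p(\lambda)\ge(1-o(1))(p_0/p)^2$ as $n\to\infty$, uniformly for $p\le p_0$.

\textup{(b)} Fix $\varepsilon>0$. For all sufficiently large $n$ and all $p$ with $(1+\varepsilon)p_0\le p\le n$, there is a system of range $p$ with spectrum exactly $\lambda$ and mass ratio $1+O_\varepsilon(n^{-1/8})$. All its stiffnesses $k_{ij}$ with $j-i\le p$ can be taken positive.
\end{thm}

Part (a) uses a change of signs in the manner of Forsythe and Straus \cite{FS}.

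\begin{proof}[Proof of (a)]
Let $L=\lfloor n/p\rfloor$ and $\theta=\pi/(2L)$. Give position $i$ the level $x=\lceil i/p\rceil$, so that springs join only equal or consecutive levels. For $i\ge1$ put
\[
f_i=\sin\bigl((x-\tfrac12)\theta\bigr),\qquad g_i=(-1)^x\cos\bigl((x-\tfrac12)\theta\bigr).
\]
Between levels $x\ge1$ and $x+1$, the differences of $\vec f$ and $\vec g$ have moduli $2\cos(x\theta)\sin(\theta/2)$ and $2\cos(x\theta)\cos(\theta/2)$. Between the wall and level $1$ the moduli are $\sin(\theta/2)$ and $\cos(\theta/2)$. Hence $\vec g^TC\vec g=\cot^2(\theta/2)\,\vec f^TC\vec f$.

The $L$ full levels contribute $pL/2$ to both $\|\vec f\|^2$ and $\|\vec g\|^2$, and $|g_i|\le|f_i|$ on level $L+1$. So $\|\vec g\|\le\|\vec f\|$, and Rayleigh's principle gives $\lambda_n\max m_i\ge\cot^2(\theta/2)\,\lambda_1\min m_i$.
\end{proof}

The reason that this bound can be met is arithmetic. The eigenvalues of a uniform fixed-free rod are proportional to $1,9,25,\dots$, and these are odd integers. We shall round the spectrum of a long uniform chain to odd integers, divide each of its masses into many parts, and use the relative motion of the parts to supply the missing eigenvalues. From now on, chains are numbered $0,1,\dots$ \emph{from the free end}.

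\begin{lem}\label{round}
Fix an integer $w\ge1$. For large $L$, choose $k\in\mathbb Z+\frac14$ with $|k-(2L+1)^2/\pi^2|\le1$. There is a chain $(J,\vec u)$ of $L$ masses such that
\begin{enumerate}
\item[\textup{(i)}] its spectrum $S$ lies in $(1+4\mathbb Z)\cap(0,4k)$, and the sets $S+4Ls$, $0\le s<w$, are disjoint;
\item[\textup{(ii)}] uniformly in $x$, we have $u_x=1+O(L^{-1/4})$, $\ J_{x,x+1}=-k+O(kL^{-1/4})$ and $J_{xx}\le2k+O(kL^{-1/4})$.
\end{enumerate}
\end{lem}

\begin{proof}
The chain with unit masses and all springs equal to $k$ has eigenvalues and orthogonal eigenvector matrix
\[
\sigma_j=4k\sin^2\frac{\theta_j}2,\qquad \Phi_{xj}=\frac{2\cos((x+\frac12)\theta_j)}{\sqrt{2L+1}},\qquad \theta_j=\frac{(2j-1)\pi}{2L+1}\quad(1\le j\le L).
\]
Taylor expansion gives
\[
\sigma_j=(2j-1)^2+O(j^4/L^2),\qquad \sigma_{L+1-j}=4k-4j^2+O(j^4/L^2).
\]
Also $|\sigma_i-\sigma_j|\ge4k\sin^2((\theta_i-\theta_j)/2)\ge(i-j)^2$.

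For $j<\sqrt L$ put $\tilde\sigma_j=(2j-1)^2$ and $\tilde\sigma_{L+1-j}=4k-4j^2$. Each of these two groups has diameter less than $4L$, and they are more than $4Lw$ apart. Choose the remaining $\tilde\sigma_j\in1+4\mathbb Z$ one at a time, within a large constant $W$ of $\sigma_j$, so that no two chosen values differ by $4Ls$ with $|s|<w$. An interval of length $2W$ contains at most $2\sqrt W+1$ earlier choices. Thus at most $2w(2\sqrt W+1)$ candidates are forbidden out of at least $W/2-1$, and the choice is possible for a suitable $W=W(w)$. The set $S=\{\tilde\sigma_j\}$ satisfies (i).

Write $\tilde\sigma_j=4k\sin^2(\tilde\theta_j/2)$ with $0<\tilde\theta_j<\pi$, and put $j_*=\min(j,L+1-j)$. Within $1/L$ of $\theta_j$, the derivative $2k\sin\theta$ has order $Lj_*$. Therefore $\eta_j=L|\tilde\theta_j-\theta_j|$ is $O(\min(j_*^3/L^2,\,1/j_*))$, and
\begin{equation}\label{sums}
\sum_j\eta_j^2=O(L^{-1/2}),\qquad \sum_j\eta_j/j=O(L^{-1/2}).
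\end{equation}
Define $\tilde\Phi$ like $\Phi$, with $\tilde\theta_j$ in place of $\theta_j$. The first sum gives $\|\tilde\Phi-\Phi\|_F=O(L^{-1/4})$. So $\tilde\Phi\tilde\Phi^T=I+E$ with $\|E\|=O(L^{-1/4})$.

Apply Gram--Schmidt to the rows of $\tilde\Phi$, obtaining an orthogonal matrix $\Psi=\Gamma\tilde\Phi$ with $\Gamma$ lower triangular. Put
\[
J=\Psi\operatorname{diag}(\tilde\sigma_j)\Psi^T,\qquad \vec u=\Gamma\vec 1 .
\]
The quotient $\cos((x+\frac12)\theta)/\cos(\theta/2)$ is a polynomial of degree $x$ in $4k\sin^2(\theta/2)$, with value $1$ at $0$. Hence $\Psi_{xj}=\tilde\Phi_{0j}\tilde P_x(\tilde\sigma_j)$, where the $\tilde P_x$ are orthonormal polynomials and $\tilde P_x(0)=u_x$. So $J$ is tridiagonal, and the three-term recurrence at $0$ gives $(J\vec u)_x=0$ for $x\le L-2$.

Let $E_x$ be the block of $E$ with indices $0,\dots,x$, and let $\vec c_x=(I+E_x)^{-1}\vec e_x$. Row $x$ of $\Gamma$ is $\vec c_x^T/(\vec e_x^T\vec c_x)^{1/2}$, followed by zeros, and $\|\vec c_x-\vec e_x\|=O(L^{-1/4})$. Thus each entry of $J$ is within $O(kL^{-1/4})$ of the corresponding entry for the uniform chain.

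To estimate $\vec u$, note that
\[
(E_x\vec 1)_y=\frac4{2L+1}\sum_j\bigl(\psi(\tilde\theta_j)-\psi(\theta_j)\bigr),\qquad
\psi(\theta)=\cos\bigl((y+\tfrac12)\theta\bigr)\frac{\sin((x+1)\theta)}{2\sin(\theta/2)} .
\]
Since $\psi'(\theta)=O(L/\theta)$, the second sum in \eqref{sums} gives $(E_x\vec 1)_y=O(L^{-1/2})$, and so $\|E_x\vec 1\|=O(1)$. Consequently
\[
\vec 1^T\vec c_x=1-(E_x\vec 1)_x-(E_x\vec 1)^T(\vec c_x-\vec e_x)=1+O(L^{-1/4}),
\]
which proves (ii). Finally, $\vec u>0$ and $\vec u^TJ\vec u>0$ imply $(J\vec u)_{L-1}>0$, so $(J,\vec u)$ is a chain.
\end{proof}

We also need the construction of Soules \cite{soules}. Let $0=t_0<t_1<\dots<t_{r-1}$. Let $\Pi_s$ be the orthogonal projection of $\mathbb R^r$ onto the vectors of sum zero supported in the first $s$ coordinates. Then
\begin{equation}\label{soules}
\Delta=\sum_{i=1}^{r-1}(t_i-t_{i-1})\,\Pi_{r+1-i}
\end{equation}
has negative off-diagonal entries, has eigenvalues $t_0,\dots,t_{r-1}$, and satisfies $\Delta\vec 1=0$.

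\begin{proof}[Proof of (b)]
We build a narrow system carrying most of the low eigenvalues and a wide system carrying the rest. We then interleave them and join them.

\medskip\noindent\emph{Step 1: parameters.}
Fix $0<\delta<1/10$, to be chosen in Step 4, and let $\ell=\lceil1/\delta\rceil$. Let $F_0$ be the symmetric Kac--Sylvester matrix of order $\ell$, with diagonal entries $(\ell-1)/2$ and off-diagonal entries $-\frac12\sqrt{i(\ell-i)}$. Its eigenvalues are $0,1,\dots,\ell-1$ \cite{TT}.

For increasing $\xi\in\mathbb R^\ell$, let $F(\xi)$ be the Jacobi matrix with eigenvalues $\xi$ and the same weights as $F_0$. Then $F(a\vec 1+b\xi)=aI+bF(\xi)$ for $b>0$. Let $c_\ell$ be a Lipschitz constant for $F$, in the entrywise maximum norms, on the cube of radius $1/4$ about $(0,\dots,\ell-1)$. Fix an integer $w\ge1/\delta$ with $w^2>20c_\ell/\delta$. Implied constants may depend on $\delta$ unless they are called absolute.

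Let $L$ be a multiple of $\ell$ nearest to $\frac\pi4\sqrt{(2-\delta)n}$, and take $k,J,\vec u,S$ from Lemma \ref{round}. Put
\[
q=\Bigl\lfloor\frac{(1-\delta)n}{wL}\Bigr\rfloor,\qquad n'=n-wqL,\qquad H=\bigl\lfloor\sqrt{n'}/10\bigr\rfloor .
\]
For large $n$ we have $L\ge\sqrt n$ and
\begin{equation}\label{sizes}
4k=(2-\delta)n+O(\sqrt n),\qquad n'=\delta n+O(\sqrt n),\qquad q^2<\frac{\delta n}{20c_\ell}.
\end{equation}
In particular the sets $S+4Ls$, $0\le s<w$, are contained in $\lambda$.

\medskip\noindent\emph{Step 2: the narrow system.}
Let $\kappa_y=2(y+1)(2H-y)$. The operator
\[
f(y)\longmapsto\kappa_y\bigl(f(y)-f(y+1)\bigr)+\kappa_{y-1}\bigl(f(y)-f(y-1)\bigr)+3f(y),\qquad 0\le y\le2H,
\]
is a shift of the difference operator of the discrete Chebyshev polynomials. It multiplies the leading coefficient of a polynomial of degree $j$ by $2j(j+1)+3$, and it commutes with reflection about $H$. On functions odd about $H$ it is therefore a Jacobi matrix $J'$, indexed by $0,\dots,H-1$, with spectrum
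\[
S'=\{2j(j+1)+3:\ j=1,3,\dots,2H-1\}\subset(3+4\mathbb Z)\cap(0,8H^2).
\]
So $S'$ lies in $\lambda$ and is disjoint from the sets $S+4Ls$. Also $J'_{yy}<8H(y+1)$.

Define $v_0=1$ and $\kappa_y(v_{y+1}-v_y)=3(v_0+\dots+v_y)$. With $\vec v=(v_y)_0^{H-1}$, the pair $(J',\vec v)$ is a chain. For $y<H$ we have $v_y\le v_{y+1}\le(1+\frac3{2H})v_y$, so its mass ratio is at most $e^3<21$. Rescale $\vec v$ so that $\sum v_y^2=n'-4H$, and round each $v_y^2$ up or down to an integer $r_y$, preserving the sum. Since $100H^2\le n'<100(H+1)^2$, for large $n$ we have $r_y\ge4H+1$, and $r_y=O(H)$ with an absolute constant.

List in increasing order the members of $\lambda$ that lie neither in $S'$ nor in any $S+4Ls$. Realize the first $4H$ of them by unit masses, each joined only to the wall. Let $T_0$ consist of the next $r_0-1$, let $T_1$ consist of the next $r_1-1$, and so on up to $T_{H-1}$. Every member of $T_y$ is preceded by at least $4H(y+1)$ positive odd numbers, so it exceeds $J'_{yy}$.

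Replace mass $y$ of the chain $(J',\vec v)$ by a group of $r_y$ masses. Let $U$ be the isometry taking $\vec e_y$ to the normalized indicator of this group. Let $\Delta_y$ be the matrix \eqref{soules} with nonzero eigenvalues $T_y-J'_{yy}$. Then
\[
B_1=UJ'U^T+\bigoplus_y\Bigl(J'_{yy}\bigl(I-\tfrac1{r_y}\vec 1\vec 1^T\bigr)+\Delta_y\Bigr)
\]
has spectrum $S'\cup\bigcup T_y$. Its off-diagonal entries are negative within a group and between consecutive groups, and are zero otherwise. Since $B_1U\vec v=UJ'\vec v$, the pair $(B_1,U\vec v)$ is a system in which only group $H-1$ is joined to the wall. Its masses are $v_y^2/r_y=1+O(n^{-1/2})$. Together with the $4H$ single masses, we have used $n'$ masses.

\medskip\noindent\emph{Step 3: the wide system.}
The numbers left on the list are $\nu_1<\dots<\nu_{\ell Z}$, where
\[
\ell Z=w(q-1)L=(1-\delta)n+O(\sqrt n).
\]
Only $O(\sqrt n)$ members of $\lambda$ were omitted from the list, so $\nu_i=2\delta n+2i+O(\sqrt n)$. Moreover $\nu_1>2(n'-H)>8H^2$. Thus no number congruent to $3$ modulo $4$ is omitted beyond $\nu_1$, and $\nu_{i+1}-\nu_i\le4$.

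For $1\le z\le Z$ put $F_z=F(\nu_z,\nu_{z+Z},\dots,\nu_{z+(\ell-1)Z})$. By Step 1,
\[
F_z=(2\delta n+2z)I+2ZF_0+O(\sqrt n).
\]
Since $\ell\ge1/\delta$, the diagonal entries of $F_z$ are at least $n-o(n)$. Its off-diagonal entries have modulus at most $(1-\delta)n/2+o(n)$. If $|z-z'|<q$, corresponding entries of $F_z$ and $F_{z'}$ differ by at most $4c_\ell q$.

Cut $1,\dots,Z$ into $wL/\ell$ runs of $q-1$ consecutive integers, and give $L/\ell$ runs to each $s=1,\dots,w$. For $1\le t\le q-1$, let $D_{st}$ be the direct sum of the $F_z$ in which $z$ is the $t$-th member of a run belonging to $s$, the runs being taken in a fixed order. These tridiagonal matrices have order $L$, and between them they have each $\nu_i$ as an eigenvalue exactly once.

Let $\Delta$ be the matrix \eqref{soules} with eigenvalues $0,4L,\dots,4L(w-1)$. By Lemma \ref{round}(ii), \eqref{sizes} and the bounds on $F_z$, for large $n$,
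\begin{equation}\label{slack}
(J+\Delta_{ss}I-D_{s1})_{xy}\le-\delta n/5\qquad\text{whenever }|x-y|\le1 .
\end{equation}
Choose an orthonormal basis $\vec a_0,\dots,\vec a_{q-1}$ of $\mathbb R^q$ with $\vec a_0=\vec 1/\sqrt q$. On $\mathbb R^L\otimes\mathbb R^w\otimes\mathbb R^q$ define
\[
B_2=(J\otimes I+I\otimes\Delta)\otimes\vec a_0\vec a_0^T+\sum_{s=1}^w\sum_{t=1}^{q-1}D_{st}\otimes\vec e_s\vec e_s^T\otimes\vec a_t\vec a_t^T .
\]
Its spectrum consists of the sets $S+4Ls$ and the numbers $\nu_i$.

Consider the entry of $B_2$ between distinct positions $(x,s,i)$ and $(y,s',j)$. If $s\ne s'$, it is $\Delta_{ss'}/q<0$ when $x=y$, and zero otherwise. If $s=s'$, it is zero unless $|x-y|\le1$, and then it equals
\[
\frac1q(J+\Delta_{ss}I-D_{s1})_{xy}+I_{ij}\,(D_{s1})_{xy}+\sum_{t=1}^{q-1}(D_{st}-D_{s1})_{xy}\,a_t(i)a_t(j).
\]
The middle term is nonpositive, and $\sum_t|a_t(i)a_t(j)|\le1$. By \eqref{slack} and \eqref{sizes}, the entry is at most $-\delta n/(5q)+4c_\ell q<0$.

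Also $B_2(\vec u\otimes\vec 1\otimes\vec 1)=J\vec u\otimes\vec 1\otimes\vec 1$. We thus have a system with masses $u_x^2=1+O(n^{-1/8})$, joined to the wall only where $x=L-1$.

\medskip\noindent\emph{Step 4: the range.}
Together the two systems have $n$ masses and spectrum $\lambda$. Number the masses in $L$ successive levels. Level $j$ begins with the $wq$ masses $(L-j,s,i)$, in lexicographic order. If $j\le H$, it continues with group $H-j$ of Step 2. Level $1$ ends with the $4H$ single masses.

Each level has $wq+O(H)$ masses, and only level $1$ is joined to the wall. A spring between different levels joins consecutive levels. Its ends either have the same $s$ or both belong to the narrow system. The range is therefore at most
\[
(w+1)q+O(H)\le n/L+O(H)\le\bigl(1+O(\sqrt\delta\,)\bigr)p_0
\]
for large $n$, with absolute constants. Choose $\delta$ so that this is at most $(1+\varepsilon)p_0$. This proves the first assertion of (b).

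\medskip\noindent\emph{Step 5: making every spring positive.}
We verify the strong spectral property of \cite{SSP}. First replace the eigenvector matrix $V$ of $\Delta$ by an arbitrarily close orthogonal matrix for which $(V_{sr}^2)$ is nonsingular. This is possible because $\det(V_{sr}^2)$ is analytic on each component of the orthogonal group and equals $1$ at the diagonal matrices. The change affects neither the spectrum nor the sign pattern of the full matrix $B$.

Suppose that a polynomial $f(B)$ vanishes at every position where $B$ is nonzero. We claim that $f(B)=0$. The single masses show that $f$ vanishes at their eigenvalues. The blocks of $B_1$ show that $f$ vanishes on each $T_y$, and that $f(J')$ has zero tridiagonal part. The blocks of $B_2$ with $s=s'$ show that each $f(D_{st})$ has zero tridiagonal part, and that
\[
\sum_{r=0}^{w-1}V_{sr}^2\,f(J+4LrI)_{xy}=0\qquad(1\le s\le w,\ |x-y|\le1).
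\]
So each $f(J+4LrI)$ has zero tridiagonal part as well.

Now a symmetric matrix $X$ which commutes with a Jacobi matrix $A$ and has zero tridiagonal part must vanish. Indeed, if $X_{ij}=0$ for $|i-j|\le e$, where $e\ge1$, then commutation gives $X_{i,i+e+1}A_{i+e+1,i+e}=A_{i,i-1}X_{i-1,i+e}$. The right side is absent for the first $i$, so the next diagonal vanishes by induction on $i$. This proves the claim.

The eigenvalues of $B$ are simple, and their gradients are the spectral projections, which are polynomials in $B$. By the claim, the eigenvalues have independent differentials as functions of the nonzero entries of $B$. The implicit function theorem lets us make all other entries with $|i-j|\le p$ slightly negative and then restore the spectrum by a small change in the nonzero entries. Call the result $\tilde B$.

Let $\vec g$ be the vector $B\vec u$ of \eqref{pair} for the system of Step 4, with its first $p$ entries slightly increased. Then $(\tilde B,\tilde B^{-1}\vec g)$ is a system of range $p$ in which every permitted spring is positive. Its masses are as close as we please to those of Step 4.
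\end{proof}

\section{Conclusion}

The disparity of masses observed in \cite{GJW} is forced by the spectrum $1,3,\dots,2n-1$ for springs of any fixed range $p$. Its exponential rate is $h(1/p)$, which is the rate of the last $\lceil n/p\rceil$ masses of the test chain itself. The ratio can be reduced to a power of $n$ once $p$ has order $\sqrt{n/\log n}$, even with the interlaced spectrum retained. With the first spectrum alone, it can tend to $1$ when $p\ge(1+\varepsilon)\sqrt{8n}/\pi$, and it cannot when $p\le(1-\varepsilon)\sqrt{8n}/\pi$.

Between these two scales we have determined the least ratio only up to a power of $n$. We have not decided whether the masses in Theorem \ref{threshold}(b) can be made exactly equal, or whether the second spectrum can be prescribed there too.

\begin{thebibliography}{99}\small

\bibitem{SSP} W. Barrett, S. Fallat, H. T. Hall, L. Hogben, J. C.-H. Lin and B. L. Shader, Generalizations of the strong Arnold property and the minimum number of distinct eigenvalues of a graph, \emph{Electron. J. Combin.} 24 (2017), P2.40.

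\bibitem{BK} B. Beckermann and A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, \emph{SIAM J. Numer. Anal.} 39 (2001), 300--329.

\bibitem{dBG} C. de Boor and G. H. Golub, The numerically stable reconstruction of a Jacobi matrix from spectral data, \emph{Linear Algebra Appl.} 21 (1978), 245--260.

\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, \emph{Math. Comp.} 43 (1984), 491--499.

\bibitem{FGL} S. Fallat, H. Gupta and J. C.-H. Lin, Inverse eigenvalue problem for Laplacian matrices of a graph, arXiv:2411.00292.

\bibitem{FWD} A. Forrow, F. G. Woodhouse and J. Dunkel, Functional control of network dynamics using designed Laplacian spectra, \emph{Phys. Rev. X} 8 (2018), 041043.

\bibitem{FS} G. E. Forsythe and E. G. Straus, On best conditioned matrices, \emph{Proc. Amer. Math. Soc.} 6 (1955), 340--345.

\bibitem{FSS} A. Frommer, C. Schimmel and M. Schweitzer, Non-Toeplitz decay bounds for inverses of Hermitian positive definite tridiagonal matrices, \emph{Electron. Trans. Numer. Anal.} 48 (2018), 362--372.

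\bibitem{GK} F. R. Gantmacher and M. G. Krein, \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}, revised ed., AMS Chelsea, 2002.

\bibitem{ipv} G. M. L. Gladwell, \emph{Inverse Problems in Vibration}, 2nd ed., Kluwer, 2004.

\bibitem{minmass} G. M. L. Gladwell, Minimal mass solutions to inverse eigenvalue problems, \emph{Inverse Problems} 22 (2006), 539--551.

\bibitem{GJW} G. M. L. Gladwell, T. H. Jones and N. B. Willms, A test matrix for an inverse eigenvalue problem, \emph{J. Appl. Math.} (2014), Article 515082; arXiv:1402.5890.

\bibitem{green} A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, \emph{Numer. Math.} 33 (1979), 181--194.

\bibitem{KPS} M. Kudryavtsev, S. Palafox and L. O. Silva, Inverse spectral analysis for a class of finite band symmetric matrices, arXiv:1409.3868.

\bibitem{duarte} A. Leal Duarte, Construction of acyclic matrices from spectral data, \emph{Linear Algebra Appl.} 113 (1989), 173--182.

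\bibitem{soules} G. W. Soules, Constructing symmetric nonnegative matrices, \emph{Linear Multilinear Algebra} 13 (1983), 241--251.

\bibitem{TT} O. Taussky and J. Todd, Another look at a matrix of Mark Kac, \emph{Linear Algebra Appl.} 150 (1991), 341--360.

\end{thebibliography}
\end{document}
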